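# Tempering does not melt an ordered ground state in variational Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel tempering for variational Monte Carlo replaces the wavefunction density $\rho$ by its powers $\rho^\beta$, in the expectation that a small exponent gives a disordered distribution that is easy to sample. We ask at which exponent the ground state of the transverse-field Ising model melts. First, we show that a paramagnetic ground state is easy to sample below a positive exponent that is independent of the lattice size. Second, we prove that a ferromagnetic ground state melts at no positive exponent. On a periodic lattice with $n$ spins, uniformly over $0\le\beta\le1$, the mean square magnetization has order $n+\beta^2n^2$, and the single-flip sampler has relaxation time $\Theta(n)\,e^{\Theta(\beta^2n)}$. This holds at every subcritical field in one dimension, and at all but at most countably many subcritical fields in each higher dimension. Finally, we deduce that a tempering ladder, however finely spaced, can mix in polynomial time only if it contains a positive exponent of size $O(\sqrt{(\log n)/n})$.

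## I. Introduction

Variational Monte Carlo (VMC) estimates properties of a many-body wavefunction $\psi$ by running a Markov chain on the density $\rho\propto|\psi|^2$. When this chain becomes trapped, a standard remedy is parallel tempering. Webber and Lindsey [1], for example, couple samplers for the densities $\rho^{j/k}$, $j=0,\dots,k$, and observe a more stable optimization.

The rationale comes from classical statistical mechanics. If $\rho$ is a Gibbs measure with bounded short-range interactions, then $\rho^\beta$ is the same system at a higher temperature. Below some exponent that does not depend on the system size, all order disappears and local samplers mix quickly. A power of a quantum ground state, however, is not a thermal state of the quantum Hamiltonian, so this argument does not apply.

We therefore ask: *at which exponent does a ground state melt?* We study the transverse-field Ising (TFI) model, one of the two test problems in [1]. In the paramagnetic phase the classical picture is correct. In the ferromagnetic phase, long-range order survives at every $\beta>0$, with a magnetization per site of order $\beta$. The two phases remain separated by a free energy barrier of order $\beta^2n$. The cause is a cusp in $\log\psi$, which tempering rescales but cannot remove.

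The distributions $\rho^\beta$ have mainly been studied through their Rényi entropies [2, 3]. The subleading constant $\log2$ observed numerically in the ordered phase is what two separated modes would produce, and this is the closest earlier evidence we know. When $2\beta$ is an integer, $\rho^\beta$ is a marginal of an Ising model on a "book" with $2\beta$ pages, which can be analyzed rigorously [4]. No such representation is available for $\beta<1/2$. Related measures are known to have nonlocal conditional probabilities [5, 6], but nonlocality alone does not imply order.

Earlier mixing results address other regimes. At $\beta=1$, mixing is tied to the gap of the Hamiltonian [7], which is exponentially small in the volume at weak fields [8]. Slow mixing is also known for low-temperature quantum Gibbs samplers [9] and for tempering across classical first-order transitions [10, 11]. To our knowledge, order and slow mixing at small exponents have not been proved before, even in one dimension. Our proof uses no expansion in the field and determines the dependence on $\beta$ and $n$ up to constants.

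Section II describes the model and sampler, Section III states the mixing results, Section IV analyzes the cusp, and Section V concludes. The longer proofs appear in Appendix A.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\mathbf 1_\sigma$ for the basis vector of a configuration $\sigma$, and $\pm$ for the two constant configurations. The change in $f$ when spin $i$ goes from $-1$ to $+1$ is $\nabla_if$. The sitewise product of configurations is $\eta\sigma$. Positive constants $c,C$ may change between occurrences and may depend on the dimension and the field, but never on $n$ or $\beta$. All statements concern sufficiently large lattices.

## II. Overview of tempered sampling

Let $V=(\mathbb Z/L\mathbb Z)^d$ and $n=L^d$. The TFI Hamiltonian with field $h>0$ is
$$\mathcal H=-\sum_{i\sim j}\sigma_i^z\sigma_j^z-h\sum_i\sigma_i^x.\tag{1}$$
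It has a unique positive unit ground state $\psi$, with energy $\lambda_0$. The tempered densities are
$$\rho_\beta(\sigma)\propto\psi(\sigma)^{2\beta},\qquad\sigma\in\{-1,1\}^V,\quad0\le\beta\le1.$$
We denote their expectations by $\mathbb E_\beta$ and the magnetization by $M=\sum_i\sigma_i$.

As in [1], the sampler proposes to flip a uniformly random spin and accepts by the Metropolis rule. Its relaxation time is
$$t_{\rm rel}(\beta)=\sup_f\frac{\operatorname{var}f}{\mathcal E(f)},\qquad\mathcal E(f)=\tfrac12\,\mathbb E\big(f(\sigma')-f(\sigma)\big)^2,$$
where $(\sigma,\sigma')$ is one stationary step. The form $\mathcal E$ dominates that of the heat-bath sampler.

Let $m(h)$ be the spontaneous magnetization of the infinite lattice, defined with plus boundary conditions in Appendix A.1. It is nonincreasing, and the critical field is $h_c=\sup\{h:m(h)>0\}$. We call a field $h<h_c$ *regular* if $m$ is continuous at $h$. By monotonicity, at most countably many subcritical fields fail to be regular. For $d=1$ there are no exceptions, because $m(h)=(1-h^2)^{1/8}$ for $h<1$ [12].

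Two basic properties are recalled in Appendix A.1. For $i\ne j$,
$$\nabla_i\nabla_j\log\psi\ge0,\qquad|\nabla_i\log\psi|\le\Lambda:=4d+\log\coth h.\tag{2}$$
The first is the FKG lattice condition. It passes to every $\rho_\beta$, so increasing functions are positively correlated under $\rho_\beta$.

## III. Mixing analysis

### A. Upper bounds

We begin with bounds that hold in both phases.

**Proposition 1.** *For all $h>0$ and $\beta\in[0,1]$,*
$$t_{\rm rel}(\beta)\le8n\,e^{\Lambda^2\beta^2n},\qquad\mathbb E_\beta M^2\le2n+2\Lambda^2\beta^2n^2.$$

*Proof.* Let $P_i$ be the conditional expectation given all spins except $i$, so that $Q=P_1\cdots P_n$ is one heat-bath sweep. By (2), each spin is drawn with log odds in $[-2\beta\Lambda,2\beta\Lambda]$. Two such coin tosses have Hellinger affinity at least $1/\cosh(\beta\Lambda)\ge e^{-\beta^2\Lambda^2/2}$.

Sweeps from any two starting points therefore have affinity at least $e^{-\beta^2\Lambda^2n/2}$. Their total variation distance is then at most $1-\alpha$, where $\alpha=\frac12e^{-\beta^2\Lambda^2n}$. Hence the nontrivial eigenvalues of $Q^*Q$ are at most $1-\alpha$. For mean-zero $f$, with norms in $L^2(\rho_\beta)$,
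$$\alpha\|f\|^2\le\|f\|^2-\|Qf\|^2\le4\sum_i\|f-P_if\|^2\le4n\,\mathcal E(f).$$
The middle step is Gao's inequality [13], which holds for any orthogonal projections.

For the second bound, the chain rule shows that $\rho_\beta$ has relative entropy at most $\beta^2\Lambda^2n/2$ with respect to $\rho_0$. Apply the entropy inequality with $\mathbb E_0e^{M^2/4n}\le\sqrt2$. ∎

In the paramagnetic phase, a fixed amount of tempering removes the exponential factor.

**Proposition 2.** *If $h>h_c$, there is a $\beta_*>0$, independent of $n$, such that $t_{\rm rel}(\beta)\le2n$ and $\mathbb E_\beta M^2\le4n$ for all $\beta\le\beta_*$.*

*Proof.* Correlations decay exponentially when $h>h_c$ [14, Theorem 1.1]. The Simon–Lieb inequality [14, Section 4.2] transfers this decay to large tori, so $\sum_j\mathbb E_1[\sigma_i\sigma_j]\le C$.

In an Ising ferromagnet, the covariance of two spins under arbitrary, possibly infinite, external fields is at most their zero-field correlation [15, Corollary 1.3]. Since $\rho_1$ is a limit of marginals of ferromagnets, the covariance of $\sigma_i,\sigma_j$ given all other spins is at most $\mathbb E_1[\sigma_i\sigma_j]$. This covariance equals $4(p_{++}p_{--}-p_{+-}p_{-+})$, and (2) bounds the four conditional probabilities below. Therefore
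$$0\le\nabla_i\nabla_j\log\rho_\beta\le C\beta\,\mathbb E_1[\sigma_i\sigma_j].$$
For small $\beta$, the Dobrushin influences sum to at most $1/2$, and path coupling gives $t_{\rm rel}\le2n$. The bound on $M$ follows from $\mathcal E(M)\le2$. ∎

### B. The ferromagnetic phase

Our main result shows that Proposition 1 is sharp, up to its constants, in the ferromagnetic phase.

**Proposition 3.** *Let $h<h_c$ be regular. There is an odd function $a(\sigma)$, independent of $\beta$ and satisfying $0\le\nabla_ia\le\Lambda$, such that for all $\beta\in[0,1]$,*
$$\rho_\beta\big(|a|\le c\beta n\big)\le Ce^{-c\beta^2n}.\tag{3}$$
*Moreover,*
$$t_{\rm rel}(\beta)\ge cn\,e^{c\beta^2n},\qquad\mathbb E_\beta M^2\ge c\,(n+\beta^2n^2).\tag{4}$$

*Proof.* See Section IV.C. ∎

Thus melting occurs at $\beta$ of order $n^{-1/2}$. At that scale, $\rho_\beta$ already has bounded relative entropy with respect to the uniform distribution.

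### C. Consequences for parallel tempering

Consider any ladder $0\le\beta_0<\dots<\beta_k=1$. Each step of parallel tempering is either a Metropolis flip in one replica or a Metropolis swap of two replicas.

**Proposition 4.** *Let $h<h_c$ be regular, and let $\beta_{\min}$ be the smallest positive exponent in the ladder. The relaxation time of parallel tempering is at least $c\,e^{c\beta_{\min}^2n}$, with $c$ independent of the ladder.*

*Proof.* We may assume that $\beta_{\min}^2n$ is large. Put $x=c\beta_{\min}n$ with $c$ from (3), so that $x>\Lambda$. Let $F$ be the sum of $\operatorname{sgn}a$ over the $k'$ replicas with positive exponent. Then $\operatorname{var}F\ge k'/2$, and one step changes $F$ by at most $2$.

Call a state good if $|a|>x$ in these replicas and $|a|\le x$ in the replica with exponent zero, if there is one. A step between good states preserves $F$. By (3), and by McDiarmid's inequality for $\rho_0$, a state is good except with probability $Ck'e^{-c\beta_{\min}^2n}$. Taking $F$ as a test function completes the proof. ∎

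A polynomial relaxation time therefore requires $\beta_{\min}=O(\sqrt{(\log n)/n})$. This restriction differs from the familiar one on swap acceptance rates, because inserting more rungs above $\beta_{\min}$ does not relieve it.

## IV. The cusp in the ground state

### A. Decomposition into two phases

As motivation, fix $n$ and let $h\to0$. The amplitude $\psi(\sigma)$ has order $h^{(n-|M|)/2}$, so $\log\psi$ contains a multiple of $|M|$. The entropic cost of a small magnetization is quadratic, about $M^2/2n$. It cannot offset the linear gain $\beta|M|$ until $|M|$ has order $\beta n$.

This calculation is not uniform in $n$. For a proof, we replace $M$ by a function adapted to the ground state. Define
$$K_t=e^{-t(\mathcal H-\lambda_0)},\qquad\psi_t^\pm(\sigma)=\frac{K_t(\sigma,\pm)}{2\psi(+)}.$$
We need the following pointwise form of the usual tunnelling picture.

**Proposition 5.** *If $h<h_c$, there are a constant $\tau>0$ and a time $T=T(n)\ge n$ such that, for all $t\in[T/2,T]$,*
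$$\tfrac12\psi\le\psi_t^++\psi_t^-\le2\psi,\qquad\langle\psi_t^+,\psi_t^-\rangle\le e^{-\tau n}.$$

*Proof.* See Appendix A.2. ∎

We abbreviate $\psi^\pm=\psi_T^\pm$ and set
$$a=\tfrac12\log\frac{\psi^+}{\psi^-},\qquad g=\sqrt{\psi^+\psi^-},\qquad w=\frac1n\sum_i\nabla_ia.$$
Then $g$ is even, $a$ is odd, and $\psi$ is within a constant factor of $g\,e^{|a|}$. By Appendix A.1, both $\psi^\pm$ satisfy (2), and $0\le\nabla_ia\le\Lambda$.

### B. Configurations with a small slope

The cusp lies along $a=0$, and $w$ measures its slope. The difficulty is that $w$ need not be bounded below. If $\sigma$ consists of large plus and minus domains, we expect a flip inside a domain to have almost no effect on $a$. The next two propositions show that configurations with small slope are penalized in another way.

**Proposition 6.** *Let $h<h_c$. For every fixed $t\ge1$, there is a $c_t>0$ such that $w(\sigma)\le c_t$ implies*
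$$g(\sigma)\le e^{-\tau n/3}\,\|K_t\mathbf 1_\sigma\|.$$

**Proposition 7.** *Let $h<h_c$ be regular, and let $\delta>0$. There are a time $t_*\ge1$, independent of $n$, and a set $\mathcal G$ of at most $e^{\delta n}$ configurations, including $+$, such that for every $\sigma$,*
$$\|K_{t_*}\mathbf 1_\sigma\|\le e^{\delta n}\max_{\eta\in\mathcal G}\psi(\eta\sigma).$$

*Proofs.* See Appendices A.3 and A.4. ∎

Together, these say that whenever the slope is small, reversing some large blocks of spins yields an amplitude exponentially larger than $g(\sigma)$. Both bounds hold pointwise, so they can be raised to any positive power.

### C. Proof of the lower bounds

*Proof of Proposition 3.* Suppose first that $\beta^2n$ is bounded by a constant. Then (3) is trivial, and (4) follows from $\mathbb E_\beta M^2\ge n$ and $\mathcal E(M)\le2$. From now on, assume that $\beta^2n$ exceeds a large constant, and put $p=2\beta$.

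*Step 1: block reversals cost little.* Let $\Psi(\sigma)=\max_{\eta\in\mathcal G}\psi(\eta\sigma)$ and $q=\max(p,\sqrt\delta)$. Then
$$(\mathbb E_0\Psi^p)^{1/p}\le(\mathbb E_0\Psi^q)^{1/q}\le e^{\sqrt\delta\,n}(\mathbb E_0\psi^q)^{1/q}.$$
If $q>p$, the bounded differences inequality and Jensen's inequality give
$$(\mathbb E_0\psi^q)^{1/q}\le e^{q\Lambda^2n/8}\,e^{\mathbb E_0\log\psi}\le e^{\sqrt\delta\,\Lambda^2n/8}(\mathbb E_0\psi^p)^{1/p}.$$
We can therefore fix $\delta\le\tau/12$, independent of $p$, so that
$$\mathbb E_0\Psi^p\le e^{\tau pn/16}\,\mathbb E_0\psi^p.\tag{5}$$
By Propositions 6 and 7, $g\le e^{-\tau n/4}\Psi$ on the set $\mathcal B=\{w\le c_{t_*}\}$.

*Step 2: interpolation between the phases.* For $|\theta|\le1$, let
$$\Phi(\theta)=\mathbb E_0\big[g^pe^{\theta pa}\big]=\mathbb E_0\big[(\psi^+)^{p(1+\theta)/2}(\psi^-)^{p(1-\theta)/2}\big],$$
and let $\nu_\theta$ be the corresponding probability measure. The function $\log\Phi$ is even and convex. By Proposition 5 and symmetry, $\Phi(1)$ is comparable to $\mathbb E_0\psi^p$. We claim that
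$$\Phi(0)\le e^{-cp^2n}\,\Phi(1).\tag{6}$$

For $0\le\theta\le1/2$, we have $ge^{\theta a}=g^{1-\theta}(\psi^+)^\theta\le2e^{-\tau n/8}\Psi$ on $\mathcal B$. Combining this with (5) and $\Phi(\theta)\ge\Phi(0)$ gives
$$\nu_\theta(\mathcal B)\le Ce^{-\tau pn/16}\,\Phi(1)/\Phi(0).$$
If $\Phi(0)\le e^{-\tau pn/32}\Phi(1)$, then (6) holds. Otherwise $\nu_\theta(\mathcal B)\le1/2$, so $\mathbb E_{\nu_\theta}w\ge c_{t_*}/2$ for all $\theta\in[0,1/2]$.

In the latter case, reveal the spins of $\nu_\theta$ one at a time. This measure satisfies the FKG lattice condition, and $a$ is increasing. Conditionally on the earlier spins, it follows that
$$\mathbb E[a\mid\sigma_i=1]-\mathbb E[a\mid\sigma_i=-1]\ge\max_\pm\mathbb E[\nabla_ia\mid\sigma_i=\pm1].$$
Both values of $\sigma_i$ have conditional probability at least $(1+e^{2\Lambda})^{-1}$. Summing the variances of the martingale increments yields
$$(\log\Phi)''(\theta)=p^2\operatorname{var}_{\nu_\theta}a\ge cp^2\sum_i(\mathbb E_{\nu_\theta}\nabla_ia)^2\ge cp^2n\,(\mathbb E_{\nu_\theta}w)^2.$$
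Integrating twice proves (6).

*Step 3: conclusion.* Since $\psi\le4ge^{|a|}$, inequality (6) gives $\rho_\beta(|a|\le x)\le Ce^{px-cp^2n}$. Taking $x$ to be a small multiple of $\beta n$ proves (3).

Let $f$ be $a$ truncated to $[-x/2,x/2]$. Then $\operatorname{var}f\ge x^2/8\ge cn$, while $\mathcal E(f)\le\Lambda^2\rho_\beta(|a|\le x)$. This proves the bound on $t_{\rm rel}$.

Both functions $\Lambda M/2\pm a$ are increasing, so their covariance is nonnegative. Hence
$$\tfrac14\Lambda^2\,\mathbb E_\beta M^2\ge\mathbb E_\beta a^2\ge x^2/2,$$
which completes (4). ∎

## V. Conclusion

We have shown that tempering treats the two phases of the TFI model differently. A paramagnetic ground state becomes easy to sample at a fixed exponent. A ferromagnetic ground state keeps its order and its bottleneck until the exponent falls to order $n^{-1/2}$.

The bottleneck separates two modes related by symmetry, so a global spin flip crosses it. Our results therefore favor building known symmetries into the sampler rather than relying on tempering to restore them. They may also bear on the practice in [1] of evaluating the ansatz at one sign of the magnetization and extending it by symmetry, since this allows a cusp in the ansatz. We have not proved that connection, and we make no claim about the energy spikes observed in [1].

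Three cases remain untreated. The first is a possible countable set of irregular fields when $d\ge2$. We expect this set to be empty, as it is for the classical Ising model [16, 17]. The second is the critical field itself. The third is the Néel phase of the XXZ model, where we expect a similar cusp but lack the correlation inequalities used here.

## Appendix A: Proofs

### 1. Space-time representation

For $0\le s\le1$, define
$$\mathcal H_s=-e^{-s}\sum_{i\sim j}\sigma_i^z\sigma_j^z-he^s\sum_i\sigma_i^x.$$
This is a multiple of (1) with field $he^{2s}$. Let $\psi_s$ be its unit ground state, and let $K_t^s$ be its semigroup, normalized so that $K_t^s\psi_s=\psi_s$.

By the Trotter formula, the $(\sigma,\omega)$ entry of a product of these kernels is proportional to a limit, as $\Delta t\to0$, of partition functions $Z(\sigma,\omega)$ of a classical ferromagnet. The ferromagnet occupies a slab in $V\times\Delta t\,\mathbb Z$ whose ends are frozen to $\sigma$ and $\omega$. Horizontal edges have coupling $e^{-s}\Delta t$, and vertical edges have coupling $-\frac12\log(he^s\Delta t)$. The parameter $s$ may depend on time. Ground states correspond to infinitely tall slabs.

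We apply correlation inequalities to the classical model and pass to the limit at fixed $L$, after integrating any differential inequality. The magnetization $m(h)$ is the decreasing limit, at $s=0$ and in continuous time, of the mean central spin in growing space-time boxes with plus boundary conditions.

We use the FKG and Griffiths inequalities freely [18]. Marginalization preserves the FKG lattice condition, so $K_t(\sigma,\omega)$ satisfies it jointly in $(\sigma,\omega)$. This gives the first part of (2), the same property for $\psi^\pm$, and $\nabla_ia\ge0$.

The Feynman–Kac formula expresses $K_t$ through independent spin flips weighted by $\exp\int\sum_{i\sim j}\sigma_i\sigma_j$. For $t\ge1$ and nonzero $v\ge0$, it gives
$$|\nabla_i\log K_t^sv|\le\Lambda,\tag{A1}$$
$$K_t(\sigma,\omega)\le e^{2t|\partial\eta|}K_t(\eta\sigma,\eta\omega),\tag{A2}$$
$$|\log K_t^s(\sigma,\omega)-\log K_t(\sigma,\omega)|\le C(t)\,sn.\tag{A3}$$
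Here $\partial\eta$ is the set of edges across which $\eta$ changes sign.

For (A1), delete the bonds at $i$ during the first unit of time. This changes weights by a factor of at most $e^{2d}$, and the kernel entries of a free spin have ratio at most $\coth h$. For (A2), multiply each trajectory by $\eta$. For (A3), the changes in the bond strength and the normalization are $O(tsn)$. The remaining dependence on $s$ is the log moment generating function of the number of flips. It is convex and bounded in absolute value by $C(t)n$ on $[-1,2]$, hence Lipschitz on $[0,1]$ with a constant of that order.

We also use inequalities of Ginibre and Lebowitz [19, 20]. Let $\langle\cdot\rangle$ be a ferromagnet with nonnegative fields. Let $\langle\cdot\rangle'$ have the same couplings, with fields that are no larger in absolute value. Frozen spins count as infinite fields. Writing $\sigma_U=\prod_{x\in U}\sigma_x$ and $D(U)=\langle\sigma_U\rangle-\langle\sigma_U\rangle'$, we have
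$$D(U\triangle W)\ge\big|\langle\sigma_U\rangle\langle\sigma_W\rangle'-\langle\sigma_U\rangle'\langle\sigma_W\rangle\big|,\tag{A4}$$
$$\operatorname{cov}(\sigma_x\sigma_y,\sigma_z\sigma_{z'})\ge\langle\sigma_z\sigma_x\rangle\langle\sigma_y\sigma_{z'}\rangle-\langle\sigma_z\sigma_y\rangle\langle\sigma_x\sigma_{z'}\rangle.\tag{A5}$$
To verify these, take independent samples $\sigma,\sigma'$ and put $q=\sigma\sigma'$. Given $q$, the law of $\sigma$ is ferromagnetic. Thus $\sigma_{U\triangle W}(1-q_{U\triangle W})(1\pm q_U)$ has nonnegative mean, which gives (A4). For two identical systems, so does $\sigma_x\sigma_y\sigma_z\sigma_{z'}(1-q_xq_y)(1-q_zq_x)$, which gives (A5).

Suppose that $\langle\sigma_x\rangle\ge\mu>0$ everywhere. Put $r_x=\langle\sigma_x\rangle'/\langle\sigma_x\rangle$. For any path $\gamma$ from $x$ to $y$,
$$\mu^2|r_x-r_y|\le D(\{x,y\})\le\mu^{-4}\sum_{e\in\gamma}D(e).\tag{A6}$$
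The left inequality is (A4). For the right, (A4) shows that $\langle\sigma_x\sigma_z\rangle'/\langle\sigma_x\sigma_z\rangle$ changes by at most $\mu^{-4}D(e)$ when $z$ crosses $e$.

Lastly, compare the ends $(+,+)$ and $(\sigma,\omega)$, and suppose that $s=u$ on a set of times $I$. Then
$$\partial_u\log\frac{Z(\sigma,\omega)}{Z(+,+)}=\frac12\sum_{e\text{ vertical}}D(e)+e^{-u}\Delta t\sum_{e\text{ horizontal}}D(e),\tag{A7}$$
where the sums run over edges in $I$. Every term is nonnegative, and the ratio is at most one. In particular, $\psi_s(\sigma)/\psi_s(+)$ is at most one and is nondecreasing in $s$.

### 2. Separation of the phases

**Lemma 1.** *Fix $h'<h''$ with $m(h'')>0$. The torus ground state at field $h'$ satisfies*
$$\langle\sigma_i\sigma_j\rangle\ge m(h'')^2-C\operatorname{dist}(i,j)/L,$$
*and also $\langle\sigma_i\sigma_j\rangle\ge c$ for all $i,j$.*

*Proof.* Give the bonds strength $J\in[h'/h'',1]$. Compare the torus with the model whose spins on the $d$ coordinate hyperplanes are frozen to $+1$. The frozen model has magnetization at least $m(h'')$ everywhere, and hence pair correlations at least $m(h'')^2$.

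The two ground-state energies differ by $O(L^{d-1})$. The derivative of this difference in $J$ is $\sum_eD(e)$, summed over one time slice. Hence $\sum_eD(e)\le CL^{d-1}$ for some $J$.

Apply the right side of (A6) to a shortest path from $i$ to $j$, and average over its $n$ translates. This proves the first bound at that $J$, and Griffiths' inequality extends it to $J=1$. For the second bound, divide a path into boundedly many pieces of length at most a small multiple of $L$, and use $\langle\sigma_i\sigma_k\rangle\ge\langle\sigma_i\sigma_j\rangle\langle\sigma_j\sigma_k\rangle$. ∎

**Lemma 2.** *If $h<h_c$, there are $\bar s,\mu,c>0$ with the following property. In every slab of height at most $e^{cn}$, with plus ends and $s\le\bar s$ at all times, each spin has mean at least $\mu$.*

*Proof.* Choose $\bar s\le1/2$ with $he^{4\bar s}<h_c$, and set
$$\Gamma_s(t)=n^{-2}\langle M\psi_s,K_t^sM\psi_s\rangle.$$
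This function is nonincreasing in $s$ and $t$. By Lemma 1, there is a $\mu>0$ with $2\mu\le\Gamma_s(0)\le1$ for $s\le2\bar s$. The Cauchy–Schwarz inequality gives $\Gamma_s(2t)\ge\Gamma_s(t)^2$.

The double commutator estimate of [21] gives
$$-\Gamma_s'(0)=2he^sn^{-2}\sum_i\langle\psi_s,\sigma_i^x\psi_s\rangle\le C/n.$$
By convexity in $t$, we obtain $\Gamma_{2\bar s}(1)\ge\mu$.

Next differentiate in $s$. Every edge contributes a nonnegative covariance to $-\partial_s\Gamma_s(t)$, so we may keep only the vertical edges between times $0$ and $t$. By (A5) and translation invariance,
$$\begin{aligned}-\partial_s\Gamma_s(t)&\ge\frac n2\sum_r\big[\Gamma_s(r)\Gamma_s(t-r-\Delta t)-\Gamma_s(r+\Delta t)\Gamma_s(t-r)\big]\\&\ge\frac n2\,\Gamma_s(t)\big[\Gamma_s(0)-\Gamma_s(t)\big].\end{aligned}$$

Suppose that $\Gamma_s(t)\ge\mu$. Then $\Gamma_s(2t)\ge\mu^2$, and $-\partial_s\log\Gamma_s(2t)\ge n\mu/2$ as long as $\Gamma_s(2t)\le\mu$. Decreasing $s$ by $C/n$ therefore gives $\Gamma_s(2t)\ge\mu$. After order $n$ such doublings, we reach $\Gamma_{\bar s}(e^{cn})\ge\mu$.

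By Griffiths' inequality, a spin at height $r$ in the slab has mean at least $\Gamma_{\bar s}(r)$. ∎

**Lemma 3.** *If $h<h_c$, the spectral gap of $\mathcal H$ on even functions is at least $e^{-o(n)}$.*

*Proof.* For $d=1$, the free-fermion solution bounds this gap below by $2(1-h)$ [12]. For $d\ge2$, we prove a bound $e^{-CL}$ by the winding method of Jerrum and Sinclair [22], in the form given by McQuillan [23].

For $S\subset V$ of even size, let $\hat\psi(S)=2^{-n/2}\sum_\sigma\sigma_S\psi(\sigma)$. These are the coordinates of $\psi$ in the $\sigma^x$ basis. The gap is the infimum of $\hat{\mathcal E}(f)/\operatorname{var}_{\hat\psi^2}f$, where
$$\hat{\mathcal E}(f)=\frac12\sum_S\sum_{e}\hat\psi(S)\hat\psi(S\triangle e)\big(f(S)-f(S\triangle e)\big)^2$$
and $e$ ranges over the edges of $V$.

The coefficient $\hat\psi(S)$ is proportional to the correlation $\langle\sigma_S\rangle$ at the free end of an infinitely tall slab. There, neighboring spins have correlation at least $c$, by comparison with an isolated pair of sites. Griffiths' second inequality then gives
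$$\hat\psi(S\triangle\{i,j\})\ge\kappa\,\hat\psi(S)\quad\text{for all }i\ne j,\qquad\kappa=e^{-CL}.\tag{A8}$$

The high-temperature expansion writes $\hat\psi(S)\hat\psi(S')$ as a limit of sums over pairs of edge sets $E,E'$ with odd-degree vertices $S,S'$. For each possible $E\triangle E'$, fix edge-disjoint paths in it that pair the vertices of $S\triangle S'$. Grouping terms by the resulting pairing $\mathcal P$, and taking a subsequential limit, gives
$$\hat\psi(S)\hat\psi(S')=\sum_{\mathcal P}\chi(S,S',\mathcal P),\qquad\chi\ge0.$$
Toggling one path in both $E$ and $E'$ preserves their total weight and their symmetric difference. Thus $\chi(S\triangle U,S'\triangle U,\mathcal P)=\chi(S,S',\mathcal P)$ whenever $U$ is a union of pairs of $\mathcal P$. Also,
$$\operatorname{var}f=\frac12\sum_{S,S',\mathcal P,\mathcal P'}\chi(S,S',\mathcal P)\,\chi(S,S',\mathcal P')\,\big(f(S)-f(S')\big)^2.$$

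Move from $S$ to $S'$ by toggling the pairs of $\mathcal P$ in order along the alternating cycles of $\mathcal P\cup\mathcal P'$. At each stage, the toggled set $U$ differs from a union of pairs of $\mathcal P'$ by a set $W$ of size zero or two. Apply Cauchy–Schwarz along this path and substitute $R=S\triangle U$, $R'=S'\triangle U$. Summing over the pairings, and using $\sum_{R'}\hat\psi(R')\hat\psi(R'\triangle W)\le1$, yields
$$\operatorname{var}f\le n^2\sum_R\sum_{|W|\in\{0,2\}}\sum_{\{i,j\}}\hat\psi(R)\hat\psi(R\triangle W)\big(f(R)-f(R\triangle\{i,j\})\big)^2.$$
Route each toggle $\{i,j\}$ along a lattice path. Every intermediate set differs from $R$ at no more than two sites. By (A8), $\operatorname{var}f\le n^{O(1)}\kappa^{-3}\hat{\mathcal E}(f)$. ∎

*Proof of Proposition 5.* Take $T=e^{cn}/2$, with $c$ from Lemma 2. By Lemma 3, $\|\psi_t^++\psi_t^--\psi\|$ is doubly exponentially small for $t\ge T/2$. Since $\min\psi\ge e^{-Cn}$ by (2), the first claim follows.

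For the second, we follow the surface tension argument of Lebowitz and Pfister [24]. In a slab of height $2t$ with ends $(+,-)$, the ratio $r_x$ goes from $1$ to $-1$ along each vertical line. By (A6) and Lemma 2, the derivative (A7) is at least $\mu^2n$ for constant $s=u\le\bar s$. Integrating gives
$$\frac{\langle\psi_t^+,\psi_t^-\rangle}{\|\psi_t^+\|^2}=\frac{K_{2t}(+,-)}{K_{2t}(+,+)}\le e^{-\mu^2\bar sn}.$$
Since $\|\psi_t^+\|\le2$, we may take $\tau=\mu^2\bar s/2$. ∎

### 3. Small slopes

For a probability measure $\nu$ and a positive function $v$, define
$$\mathcal F(\nu,v)=\mathbb E_\nu\log v+\tfrac12\operatorname{Ent}(\nu),$$
where $\operatorname{Ent}$ is Shannon entropy. The Gibbs variational principle states that
$$\mathcal F(\nu,v)+\mathcal F(\nu,v')\le\log\langle v,v'\rangle,\tag{A9}$$
with equality when $\nu\propto vv'$. In particular, $\mathcal F(\nu,v)\le\log\|v\|$.

Let $\bar d(\nu,\nu')$ be the least expected fraction of disagreeing spins in a coupling of $\nu$ and $\nu'$. If $\bar d(\nu,\nu')\le\epsilon\le1/2$ and $|\nabla_i\log v|\le\Lambda$, then
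$$|\mathcal F(\nu,v)-\mathcal F(\nu',v)|\le\zeta(\epsilon)n,\qquad\zeta(\epsilon)=\Lambda\epsilon+\tfrac12H_2(\epsilon),\tag{A10}$$
where $H_2$ is binary entropy. Indeed, the disagreement set has entropy at most $nH_2(\epsilon)$.

*Proof of Proposition 6.* Put $\phi=K_t\mathbf 1_\sigma$ and $\nu^\pm\propto\phi\,\psi_{T-t}^\pm$. These are the laws at time $t$ in slabs of height $T$ with ends $(\sigma,\pm)$. We first show that
$$\bar d(\nu^+,\nu^-)\le C(t)\,w(\sigma).\tag{A11}$$

Fix $i$ and unfreeze the bottom spin $X$ at that site. Let $Y$ be the spin at $(i,t)$, and let $\mathbb P^\pm$ be the two resulting measures. The log odds of $X$ under them differ by $2\nabla_ia(\sigma)$.

Given $Y$ and the neighboring trajectories on $[0,t]$, the probability that $X=1$ is increasing in all these variables. It rises by at least $c(t)$ when $Y$ changes from $-1$ to $1$, because the $2\times2$ transfer matrix along the line has determinant one and entries at most $e^{(h+2d)t}$. A monotone coupling now gives
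$$c(t)\big[\mathbb P^+(Y=1)-\mathbb P^-(Y=1)\big]\le\mathbb P^+(X=1)-\mathbb P^-(X=1)\le\tfrac12\nabla_ia(\sigma).$$
The two laws of $(X,Y)$ are therefore within $C(t)\nabla_ia(\sigma)$ in total variation.

Such a bound survives conditioning on $X=\sigma_i$, since this event has probability at least $(1+e^\Lambda)^{-1}$. Because $\nu^+$ stochastically dominates $\nu^-$, summing over $i$ proves (A11).

Choose $c_t$ so small that $C(t)c_t\le1/2$ and $\zeta(C(t)c_t)\le\tau/3$. By (A9) and (A10),
$$\begin{aligned}2\log g(\sigma)&=\sum_\pm\big[\mathcal F(\nu^\pm,\phi)+\mathcal F(\nu^\pm,\psi_{T-t}^\pm)\big]\\&\le2\log\|\phi\|+\log\langle\psi_{T-t}^+,\psi_{T-t}^-\rangle+\tau n/3.\end{aligned}$$
Proposition 5 completes the proof. ∎

### 4. Reversing blocks

Write $m=m(h)>0$. For an integer $\ell$, partition $V$ into a grid of blocks with sides between $\ell$ and $2\ell$. Let $\mathcal G_\ell$ be the group of configurations that are constant on blocks. Then
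$$|\mathcal G_\ell|\le2^{n/\ell},\qquad|\partial\eta|\le dn/\ell\quad(\eta\in\mathcal G_\ell).$$
Let $y_B$ be the average spin in block $B$. Given $\epsilon,s_0,t_0,\ell$, we call a law $\nu$ *admissible* if it has two properties:

1. It is a mixture of laws proportional to $K_{t_0}^s(\xi,\cdot)K_{t_0}^{s'}(\cdot,\xi')$ with $s,s'\le s_0$.
2. It satisfies $\mathbb E_\nu\sum_B|B|\,y_B^2\ge(m^2-2\epsilon)n$.

The next lemma extends (A9) to two different admissible laws, at the price of reversing blocks.

**Lemma 4.** *For every $\delta>0$, there are $\epsilon\in(0,m^2/4)$, $s_0>0$, and positive integers $t_0,\ell_*$ with the following property. If $\ell\ge\ell_*$, the laws $\nu,\nu'$ are admissible, and $|\nabla_i\log v|,|\nabla_i\log v'|\le\Lambda$, then*
$$\mathcal F(\nu,v)+\mathcal F(\nu',v')\le\delta n+\max_{\eta\in\mathcal G_\ell}\log\langle v,v'(\eta\,\cdot)\rangle.$$

*Proof.* Fix a small $\epsilon$. Let $\pi\propto K_{t_0}(+,\cdot)^2$ and $\pi_b\propto e^{bM}\pi$. By comparison with a fixed large plus box, we can choose $t_0$ and then $b>0$ so that $\pi_b$ has mean spin at most $m+\epsilon$.

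Let $\tilde\nu$ be the law obtained from $\nu$ by reversing every block with $y_B<0$. We will show that $\bar d(\tilde\nu,\pi_b)\le C\epsilon$, where $C$ depends only on $m$.

We have $\tilde\nu\le\sum_{\eta\in\mathcal G_\ell}\nu(\eta\,\cdot)$. By property 1, (A2), and (A3), $\tilde\nu$ is at most $e^{\alpha n}$ times a mixture of laws proportional to $K_{t_0}(\xi,\cdot)K_{t_0}(\cdot,\xi')$, where $\alpha=C(t_0)(s_0+1/\ell)$. Each of these laws is stochastically dominated by $\pi$. Choose $s_0$ and $\ell_*$ so that $\alpha+1/\ell\le b\epsilon$.

Suppose that $F$ and $M-F$ are both increasing, and let $\pi_F\propto e^{bF}\pi$. Then
$$\log\mathbb E_{\tilde\nu}e^{bF}-\alpha n\le\log\mathbb E_\pi e^{bF}\le b\,\mathbb E_{\pi_F}F\le b\,\mathbb E_{\pi_b}F.\tag{A12}$$
The second step is convexity. The third is the FKG inequality for $\pi_b$, relative to which $\pi_F$ has a decreasing density.

Apply (A12) to $F=\sum_{i\in U}(\sigma_i-m-\epsilon)$ for every union of blocks $U$. Summing the exponential moments and using Jensen's inequality gives
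$$\mathbb E_{\tilde\nu}\sum_B|B|\,(y_B-m-\epsilon)_+\le\epsilon n.$$
For $y\in[0,1]$, we have $y^2\le(m+\epsilon)y+(y-m-\epsilon)_+$. Property 2 therefore implies $\mathbb E_{\tilde\nu}M\ge(m-C\epsilon)n$.

Now let $G$ be any function with $|\nabla_iG|\le2$. Applying (A12) to $F=(G+M)/2$ gives
$$\mathbb E_{\tilde\nu}G-\mathbb E_{\pi_b}G\le2\epsilon n+\mathbb E_{\pi_b}M-\mathbb E_{\tilde\nu}M\le C\epsilon n.$$
Kantorovich duality yields $\bar d(\tilde\nu,\pi_b)\le C\epsilon$. The same holds for $\tilde\nu'$, so $\bar d(\tilde\nu,\tilde\nu')\le C\epsilon$.

To finish, put $\bar v=\max_\eta v(\eta\,\cdot)$, and define $\bar v'$ similarly. These functions are invariant under $\mathcal G_\ell$ and obey the same Lipschitz bound. Moreover,
$$\mathcal F(\nu,v)\le\mathcal F(\tilde\nu,\bar v)+\tfrac12\log|\mathcal G_\ell|,\qquad\langle\bar v,\bar v'\rangle\le|\mathcal G_\ell|^2\max_\eta\langle v,v'(\eta\,\cdot)\rangle.$$
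By (A9) and (A10), the lemma holds with $\zeta(C\epsilon)+3/\ell$ in place of $\delta$. This is at most $\delta$ for small $\epsilon$ and large $\ell_*$. ∎

*Proof of Proposition 7.* Take the constants of Lemma 4. Decrease $s_0$ so that $s_0\le\bar s$, the constant in (A3) satisfies $C(t_0)s_0\le\delta$, and
$$m(he^{3s_0})^2>m^2-\epsilon.$$
This is the only use of regularity.

For any fixed $\ell$, Lemma 1 shows that two spins in one block have correlation at least $m^2-\epsilon$ under $\psi_{s_0}^2$. By Griffiths' inequality, the same holds under $\psi^2$, and in every time slice of a slab with plus ends and $s\le s_0$. In particular, $\psi^2$, $\psi_{s_0}^2$, and $\pi$ are admissible.

*Step 1: the plus configuration.* Apply Lemma 4 to the pairs $(\pi,K_{t_0}\mathbf 1_+)$ and $(\psi_{s_0}^2,\psi_{s_0})$, with $\ell\ge\max(\ell_*,2dt_0/\delta)$. Using (A2) and (A3), we find
$$\|K_{t_0}\mathbf 1_+\|\le e^{2\delta n}\max_\eta(K_{t_0}\psi_{s_0})(\eta)\le e^{3\delta n}\psi_{s_0}(+).\tag{A13}$$

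*Step 2: selecting a time window.* Fix a large integer $k$. For $0\le j<k$, choose integers
$$\ell_j\ge\max(\ell_*,\,t_0,\,2dt_j/\delta),\qquad t_{j+1}=t_j+\ell_j,$$
and set $t_*=t_k$. For $u\in[0,s_0]$, consider the slab of height $2t_*$ with $s=0$ on $[0,t_j]$, $s=u$ on $[t_j,t_{j+1}]$, and $s=s_0$ on $[t_{j+1},t_*]$. Reflect this profile in the upper half. The partition function with both ends equal to $\sigma$ is
$$Z(\sigma)=\langle\phi,A\phi\rangle,\qquad\phi=K_{t_j}\mathbf 1_\sigma,\qquad A=K^u_{\ell_j}K^{s_0}_{2(t_*-t_{j+1})}K^u_{\ell_j}.$$

Starting from $s\equiv0$, raise $u$ from $0$ to $s_0$ for $j=k-1,\dots,0$ in turn. By (A7), the ratio $Z(\sigma)/Z(+)$ never decreases. By (A1), it stays in $[e^{-2\Lambda n},1]$. Hence, for some $(j,u)$ depending on $\sigma$, the derivative (A7) is at most $Cn/(ks_0)$. We make this choice in the discrete model and pass to a subsequence as $\Delta t\to0$.

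*Step 3: order at the start of the window.* The law at time $t_j$ is $\nu\propto\phi\cdot A\phi$. It has property 1 because $t_j,\ell_j\ge t_0$.

To check property 2 at scale $\ell_j$, choose $i$ uniformly in $V$ and $i'$ uniformly in its block. Join $(i,t_j)$ to $(i',t_j)$ by going up to a uniformly random time in $[t_j,t_{j+1}]$, crossing the block one coordinate at a time, and coming down. This path uses each vertical edge at most $2/n$ times on average. It uses each horizontal edge at most $(\Delta t/\ell_j)(2\ell_j/n)=2\Delta t/n$ times on average.

By (A6), (A7), and Lemma 2, the average correlation of the endpoints is within $C\mu^{-4}/(ks_0)$ of its value with plus ends. The constant $C$ does not depend on $k$, so we may take $k$ large enough that this error is at most $\epsilon$. Then $\nu$ is admissible.

*Step 4: comparison with the ground state.* As an operator, $0\le A\le I$, so $\|A\phi\|^2\le Z(\sigma)$. By (A9),
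$$\mathcal F(\nu,\phi)=\log Z(\sigma)-\mathcal F(\nu,A\phi)\ge\tfrac12\log Z(\sigma).$$
Apply Lemma 4 to $(\nu,\phi)$ and $(\psi^2,\psi)$, and then use (A2):
$$Z(\sigma)^{1/2}\le e^{2\delta n}\max_{\eta\in\mathcal G_{\ell_j}}\psi(\eta\sigma).\tag{A14}$$

*Step 5: removing the perturbation.* Projecting on $\psi_{s_0}$ in the middle of the slab gives
$$Z(+)^{1/2}\ge(K_{t_j}K^u_{\ell_j}\psi_{s_0})(+)\ge\psi_{s_0}(+).$$
The last inequality follows from the pointwise ordering $\psi_{s_0}/\psi_{s_0}(+)\ge\psi_u/\psi_u(+)\ge\psi/\psi(+)$, since each kernel fixes its own ground state.

The monotonicity in Step 2, together with (A13) and (A14), now yields
$$\|K_{t_*}\mathbf 1_\sigma\|\le\Big(\frac{Z(\sigma)}{Z(+)}\Big)^{1/2}\|K_{t_*}\mathbf 1_+\|\le e^{5\delta n}\max_{\eta\in\mathcal G_{\ell_j}}\psi(\eta\sigma).$$
The set $\mathcal G=\bigcup_j\mathcal G_{\ell_j}$ does not depend on $\sigma$ and has at most $k2^{\delta n}\le e^{\delta n}$ elements. Replacing $\delta$ by $\delta/5$ completes the proof. ∎

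## References

1. R. J. Webber and M. Lindsey, *Rayleigh-Gauss-Newton optimization with enhanced sampling for variational Monte Carlo*, arXiv:2106.10558.
2. J.-M. Stéphan, G. Misguich, and V. Pasquier, *Rényi entropy of a line in two-dimensional Ising models*, arXiv:1006.1605.
3. D. J. Luitz, F. Alet, and N. Laflorencie, Phys. Rev. Lett. **112**, 057203 (2014).
4. H. Duminil-Copin, C. Garban, and V. Tassion, *Long-range order for critical Book-Ising and Book-percolation*, arXiv:2011.04644.
5. R. H. Schonmann, Commun. Math. Phys. **124**, 1 (1989).
6. W. De Roeck, C. Maes, K. Netočný, and M. Schütz, arXiv:1312.4782.
7. S. Bravyi, D. Gosset, and Y. Liu, Phys. Rev. Lett. **128**, 220503 (2022).
8. M. F. Lapa and M. Levin, *Stability of ground state degeneracy to long-range interactions*, J. Stat. Mech. (2023).
9. *Mixing of quantum Gibbs samplers across the phase transition of the transverse-field Ising model*, arXiv:2612.38475.
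10. N. Bhatnagar and D. Randall, *Torpid mixing of simulated tempering on the Potts model*, Proc. SODA (2004).
11. D. B. Woodard, S. C. Schmidler, and M. Huber, Electron. J. Probab. **14**, 780 (2009).
12. P. Pfeuty, Ann. Phys. **57**, 79 (1970).
13. J. Gao, Phys. Rev. A **92**, 052331 (2015).
14. J. E. Björnberg and G. R. Grimmett, *The phase transition of the quantum Ising model is sharp*, arXiv:0901.0328.
15. J. Ding, J. Song, and R. Sun, *A new correlation inequality for Ising models with external fields*, arXiv:2107.09243.
16. T. Bodineau, Probab. Theory Relat. Fields **135**, 153 (2006).
17. A. Raoufi, Ann. Probab. **48**, 760 (2020).
18. S. Friedli and Y. Velenik, *Statistical Mechanics of Lattice Systems* (Cambridge University Press, 2017).
19. J. Ginibre, Commun. Math. Phys. **16**, 310 (1970).
20. J. L. Lebowitz, J. Stat. Phys. **16**, 463 (1977).
21. P. Horsch and W. von der Linden, Z. Phys. B **72**, 181 (1988).
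22. M. Jerrum and A. Sinclair, SIAM J. Comput. **22**, 1087 (1993).
23. C. McQuillan, *Approximating Holant problems by winding*, arXiv:1301.2880.
24. J. L. Lebowitz and C.-E. Pfister, Phys. Rev. Lett. **46**, 1031 (1981).
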